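# Causal response functions can be recovered from spontaneous spiking in large subsampled networks with random synapses and bounded rates

Claude

*Autonomous unpublished manuscript*

When most neurons of a circuit are hidden, the covariance of two recorded neurons mixes their effect on each other with the effect of shared input. We prove that the two can be separated without stimulation and without fitting a model. We consider $N\to\infty$ stochastic spiking neurons with smooth rates bounded above and below and connectivity of bounded operator norm. One recorded neuron, the source, has independent centered Gaussian incoming and outgoing weights of size $N^{-1/2}$. For trials of fixed duration and any coupling strength, the response of a typical neuron to the source, including all paths through hidden neurons, is a limit of burst-triggered averages. In the steady state, below an explicit $N$-independent coupling threshold, we obtain a fluctuation-response relation. The response is the vector of linear regressions on the source with one direction projected out. That direction is the partial cross-spectrum with any nonlinear feature of the source's spike train, provided this spectrum does not vanish. Under these conditions $K$ randomly chosen neurons, recorded for a time $T$ with $T/N\to\infty$, give a squared error per neuron of order $1/(KN)$, against squared responses of order $1/N$.

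## I. INTRODUCTION

One reason to infer connections between neurons is to predict what a spike in one of them would do to the others. This quantity is the response function. It sums the direct synapse and every indirect path, and most of those paths run through neurons that were not recorded. Hidden neurons also supply common input, which biases inferred connections [1,2]. Responses are therefore usually measured by stimulation [3].

Liang and Brinkman [4] asked whether maximum likelihood fits to spontaneous activity do better than covariances. In a Gaussian approximation they showed that the fitted filters are determined by the recorded covariances. In simulations of heavily subsampled networks the two were strongly correlated. They suggested that a fluctuation-dissipation relation may help when a circuit is fully observed, but that response functions are lost when it is not.

Here we prove that, for large networks with bounded rates and randomly wired source neurons, the information is still in the data. Hidden input affects every statistic of the source through a single function of time, its synaptic drive. In a stable steady state, at each frequency, all the resulting bias therefore points along one direction in the space of target neurons. The causal effect, on the other hand, is linear in the source's spikes. Any nonlinear dependence of the targets on those spikes thus reveals the direction of the bias, which can then be removed. A Gaussian approximation of the spike trains discards exactly this dependence.

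The closest earlier idea is due to Nykamp [5,6], who distinguished connections from common input through their interplay with stimuli and spike history, using fitted single-neuron models and a weak coupling expansion. Linear equations for the covariances of large nonlinear networks have recently been derived by cavity and diagrammatic methods [7,8]. Wakhloo and Mizera [8] use them to recover *monosynaptic* effective connections from high-frequency correlations despite hidden neurons, but their formula for the full response requires the connectivity of the whole network. Jin and Huang [9] identify the graph of a Hawkes process with latent nodes under structural conditions. Lindner [10] derived fluctuation-dissipation relations for single integrate-and-fire neurons, which involve the membrane voltage. To our knowledge, no earlier result recovers the full response between neurons of a mostly hidden recurrent network, with no model fitted, from spikes alone.

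We also borrow from statistics. Higher-order statistics [11,12] and extreme events [13] are known to carry causal information. Confounding has been detected from the generic orientation of regression vectors [14] and removed using its low rank across many outcomes [15]. Our proofs use the near Gaussianity and near linearity of random projections [16,17].

Section II gives the model and the theorems, and Sec. III discusses their limits. The proofs are in the Appendices.

## II. RESULTS

### A. Model definition

Neuron $0$ is the *source* and neurons $1,\dots,N$ form the *bulk*. Neuron $i$ spikes with conditional intensity

$$\lambda_i(t)=\phi(V_i(t)),\qquad V_i(t)=\mu_i(t)+\sum_{k=0}^N\int_{s<t}J_{ik}(t-s)\,dn_k(s). \tag{1}$$

The drives $\mu_i$ are bounded and deterministic, and filters vanish at negative lags. We assume the following.

**(H1)** $0<\phi_-\le\phi\le\phi_+$, and $\phi$ has three bounded continuous derivatives.

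**(H2)** $J_{0k}=w_kh$, $J_{k0}=c_kh$, and $J_{00}=\eta$. The $2N$ weights $w_k,c_k$ are independent centered Gaussians with variances at most $\sigma^2/N$. The variances may differ or vanish.

**(H3)** The bulk filters are deterministic, and in operator norm

$$\max\{\|J_{\rm bulk}(t)\|,|\eta(t)|\}+2\sigma|h(t)|\le j(t),\qquad j(t)\le Ce^{-t/\tau}.$$

The quantities $\phi,h,\eta,\mu_0,\sigma,j$ do not depend on $N$, and none of them is known to the observer. The bulk is otherwise arbitrary and may contain strong synapses, cell types, and filters of different shapes. The sparse Gaussian networks of Ref. [4] satisfy (H2) and (H3) with probability tending to one, after conditioning on the bulk and the sparsity pattern, and any of their neurons can be the source. Their exponential nonlinearity must be saturated to satisfy (H1).

We consider two regimes. In a *trial*, the network starts without past spikes and runs on a fixed interval $[0,T_0]$. The size of $j$ is unrestricted. In the *steady state*, the drives are constant, the process is stationary, and we also require

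$$\sqrt{\phi_+}\;e^{\frac12\int_0^\infty d^2}\int_0^\infty d<1,\qquad d(t)=\frac{\|\phi'\|_\infty\,j(t)+\frac12\|\phi''\|_\infty\,j(t)^2}{\sqrt{\phi_-}}. \tag{S}$$

This threshold does not shrink with $N$. Direct synapses, indirect paths, and common input can all contribute at the same order below it.

Expectations are taken at fixed weights, and covariances are bilinear. The symbol $o(1)$ denotes a quantity whose Euclidean norm tends to zero as $N\to\infty$, in probability over $(w,c)$. The response vectors below have bounded norm, so their natural scale per neuron is $N^{-1/2}$. An error $o(1)$ is $o(N^{-1/2})$ for a randomly chosen neuron.

A *readout* is a vector $G=(\int g\,dn_i)_{i=1}^N$, with $g$ bounded and of bounded support. Its *response* $R_G(s)$ is the change in $\mathbb EG$ when one extra spike is sent down the source's axon at time $s$, that is, when $c_kh(t-s)$ is added to the drive of each bulk neuron $k$. This is an intervention on the full nonlinear network.

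A spike forced at the soma, as in Ref. [4], also triggers the self-history filter $\eta$. We write $\Delta_G(s)$ for its effect on $\mathbb EG$, and $\Delta_{00}(dt;s)$ for its effect on $\mathbb E\,dn_0(t)$, counting the forced spike itself. Finally, the *cut* network is the one with $c$ set to zero.

### B. Two neurons determine the response in trials, at any coupling strength

Let $\vartheta(\delta)=\sup_{0\le r\le\delta}\|h(\cdot-r)-h\|_{L^2}$, which tends to zero with $\delta$.

**Theorem 1.** *Assume (H1)–(H3) in the trial regime. Fix a readout $G$ and a time $s\in(0,T_0)$.*

*(a) For every function $f$ of the source's spike train that is polynomially bounded in the spike count,*

$$\mathrm{Cov}(G,f)=\mathrm{Cov}\Big(\int R_G(t)\,dn_0(t),f\Big)+\mathrm{Cov}_{\rm cut}(G,f)+o(1). \tag{2}$$

*(b) $\Delta_G(s)=\int R_G(t)\,\Delta_{00}(dt;s)+o(1)$.*

*(c) Let $E_m$ be the event that the source fires exactly $m\ge2$ spikes in $(s-\delta,s]$, where $0<\delta\le\min(s,1)$. With $C$ independent of $m$ and $\delta$,*

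$$\Big\|\frac{\mathbb E[G\mid E_m]-\mathbb EG}{m}-R_G(s)\Big\|\le C\Big(\vartheta(\delta)+\frac1{\ln m}\Big)+o(1). \tag{3}$$

*(d) Suppose $h(t)\sim at^p$ as $t\downarrow0$, with $a\neq0$ and $p\ge0$. For $g=1_{(s,s+\epsilon]}/\int_0^\epsilon h$ and small $\epsilon$,*

$$\|R_G(s)-(\bar g_ic_i)_i\|\le C\sqrt\epsilon+o(1),$$

*where the gain $\bar g_i$ is an average of $\phi'(V_i)$.*

Part (a) splits a covariance into a causal term, linear in the source's spikes, and a term that would remain if the source had no outputs. Part (b) shows that $R$ is the response per source spike in a forced-spike experiment.

During a burst the causal term grows like $m$, while the other term is $O(m/\ln m)$. This gives part (c). Component $i$ of the burst-triggered average uses only neurons $i$ and $0$, so a typical pair determines its response to any fixed accuracy on the scale $N^{-1/2}$. By part (d), the pair also determines its anatomical synapse, up to the gain.

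### C. A fluctuation-response relation in the steady state

Large bursts are rare. In the steady state, more neurons can be recorded in place of waiting for them.

A *feature* $f$ is a polynomially bounded function of the source's spikes in $(-1,0]$. Examples are the number of doublets and the burst indicator $1_{E_m}$ with $s=0$. For $i=0,\dots,N$ let

$$S_{if}(\omega)=\int e^{-i\omega t}\,\mathrm{Cov}(dn_i(t),f).$$

The ordinary cross-spectrum $S_{i0}(\omega)$ is the case $f=\int_{-1}^0e^{i\omega t}dn_0(t)$. For $i\ge1$ define the regression on the source and the partial cross-spectrum,

$$y_i=\frac{S_{i0}}{S_{00}},\qquad z_i=S_{if}-y_iS_{0f}. \tag{4}$$

Both are statistics of neurons $i$ and $0$ alone. If the spike trains were jointly Gaussian, $z$ would vanish for every $f$.

Let $G^L$ be the readout with $g=e^{-i\omega t}1_{[-L,L]}$. The response at frequency $\omega$ is $R(\omega)=\lim_{L\to\infty}R_{G^L}(0)$.

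**Theorem 2.** *Assume (H1)–(H3) and (S) in the steady state.*

*(a) For each $\omega$ there is a vector $B(\omega)$ of bounded norm, with $B^\dagger R=o(1)$, such that every feature satisfies*

$$(S_{if})_{i\ge1}=R\,S_{0f}+\beta_fB+o(1) \tag{5}$$

*for a bounded scalar $\beta_f$.*

*(b) Fix $\omega$, a feature $f$, and $z_*>0$. On the event $\|z\|\ge z_*$,*

$$\boxed{\;R=y-z\,\frac{z^\dagger y}{z^\dagger z}+o(1).\;} \tag{6}$$

*(c) For all $\epsilon,\Omega>0$ there are a burst feature $f$ and a number $z_*>0$, independent of $N$, such that with probability tending to one at least one of the following holds:*

- *$\|y(\omega)-R(\omega)\|\le\epsilon$ throughout $[-\Omega,\Omega]$;*
- *$\|z(\omega)\|\ge z_*$ on $[-\Omega,\Omega]$ outside a set of measure $\epsilon$.*

Equation (6) contains no parameter of the model and involves no limit of high frequency or large bursts. Its condition on $z$ is a property of the spike statistics. Part (c) says that whenever plain regression is biased in a band, some feature meets this condition on nearly all of the band.

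### D. Finitely many neurons and finite recordings

Record the source and a uniformly random set $O$ of $K$ bulk neurons for a time $T$. Estimate the spectra by averaging over blocks, as specified in Appendix F. Let $\hat R\in\mathbb C^O$ be the result of evaluating Eqs. (4) and (6) with these estimates, with inner products restricted to $O$.

**Theorem 3.** *Assume (H1)–(H3) and (S) in the steady state.*

*(a) Fix $\omega$, $f$, $z_*>0$, and $K$. If $T/N\to\infty$, then for $0<\epsilon\le1$,*

$$\limsup_{N\to\infty}\ \Pr\Big\{\|z\|\ge z_*\ \text{and}\ \frac NK\sum_{i\in O}|\hat R_i-R_i|^2>\epsilon\Big\}\le\frac{C}{\epsilon K}. \tag{7}$$

*The probability is over the weights, $O$, and the recording, and $C$ does not depend on $\epsilon$ or $K$.*

*(b) If $T/N\to0$, reversing the sign of one weight $c_i$ changes the law of a recording of all $N+1$ neurons by $o(1)$ in total variation.*

The error bound thus depends on the number of recorded neurons, even though the recorded fraction tends to zero. The time scale $N$ is already needed to find the sign of one synapse when nothing is hidden.

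## III. DISCUSSION AND FUTURE DIRECTIONS

In the networks considered here, subsampling does not erase response functions from spontaneous activity. This is compatible with the resemblance between fitted filters and covariances found in Ref. [4], because Eq. (6) uses a statistic that the Gaussian approximation sets to zero.

The results are asymptotic, and we give no rate in $N$. The number of trials needed for Eq. (3) grows faster than exponentially in $m$, and Eq. (6) needs long recordings when $z$ is small. We have not tested either estimator on simulations or data.

Three extensions remain open. First, the steady-state theorems require (S), which enters only through Lemma 1. Proving that lemma up to the edge of stability would extend them. Second, (H2) excludes Dale's law for the source and correlations between its inputs and outputs. Such correlations could tilt $R$ toward $B$ and bias the projection. Third, our estimates use bounded rates and do not cover the unsaturated exponential.

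## APPENDIX A: BOUNDS THAT DO NOT DEPEND ON NETWORK SIZE

We work on the event $\|w\|,\|c\|\le2\sigma$, whose probability tends to one. There $\|J(t)\|\le j(t)$. Constants $C$ and $\alpha>0$ may change between lines and never depend on $N$. We write $dM_k=dn_k-\lambda_kdt$, $\mathbb E_t$ for expectation given the history before $t$, and sd for standard deviation. We use martingale representation and Girsanov's formula for point processes [18].

Call a network *admissible* if it has the form (1) with $\|J(t)\|\le j(t)$ and starts without spikes at a finite time $t_0$. Its drives are arbitrary, and its source may be silenced up to some time $b\le\infty$. In the trial regime constants may depend on $T_0$. Under (S) they do not depend on $t_0$, $b$, or the horizon.

Let $F$ be a polynomially bounded function of the spikes up to a finite time. Let $\partial_{k,t}F$ be its change when a spike of neuron $k$ is inserted at $t$ and all other spikes are kept. Put $\partial_tF=(\partial_{k,t}F)_k$ and $\|g\|_*=\sum_{p\in\mathbb Z}\sup_{[p,p+1)}|g|$.

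**Lemma 1.** *In an admissible network:*

*(a) $\mathrm{Var}\,F\le C\int\mathbb E\|\partial_tF\|^2dt$.*

*(b) If $F=\sum_ka_k\int g\,dn_k$ is real, with $\|a\|,\|g\|_*\le1$, then $\mathbb Ee^{\theta(F-\mathbb EF)}\le\exp(Ce^{C|\theta|})$ for all real $\theta$.*

*(c) An extra drive $e(s)$, $s\ge t$, with $\|e(s)\|\le j(s-t)$ changes $\mathbb EF$ by at most $C\,\mathrm{sd}F$. Under (S), if $F$ depends only on spikes after $t+L$, the change is at most $Ce^{-\alpha L}\mathrm{sd}F$. In that case also $|\mathrm{Cov}(F,Y)|\le Ce^{-\alpha L}\,\mathrm{sd}F\,\mathrm{sd}Y$ for every $Y$ determined by time $t$.*

*(d) If the source is not silenced, $\mathrm{Var}\int g\,dn_0\ge C^{-1}\int_{t_0}^\infty|g|^2$.*

*Proof.* For any $\psi$ with two bounded derivatives and any vector $V$,

$$\big\|[\psi(V_i+J_{ik})-\psi(V_i)]_{ik}\big\|\le\|\psi'\|_\infty\|J\|+\tfrac12\|\psi''\|_\infty\|J\|^2. \tag{A1}$$

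Indeed, the Taylor remainder is entrywise at most $\frac12\|\psi''\|_\infty J_{ik}^2$, and the row and column sums of $J_{ik}^2$ are at most $\|J\|^2$.

Write $F-\mathbb EF=\sum_k\int H_k\,dM_k$. Here $H_k(t)$ is the change in the conditional expectation of $F$ caused by a spike of $k$ at $t$, and silenced coordinates are omitted. With $\gamma(t)^2=\mathbb E\|H(t)\|^2$,

$$\phi_-\|\gamma\|_2^2\le\mathrm{Var}\,F\le\phi_+\|\gamma\|_2^2 .$$

A spike of $k$ at $t$ multiplies the law of the future by the martingale $\mathcal L_k$ given by $\mathcal L_k(t)=1$ and

$$d\mathcal L_k(s)=\mathcal L_k(s^-)\sum_iD_{ik}(s)\,dM_i(s),\qquad D_{ik}(s)=\frac{\phi(V_i(s)+J_{ik}(s-t))}{\phi(V_i(s))}-1 .$$

By Eq. (A1), the matrix $\sqrt{\lambda_i}D_{ik}$ has norm at most $d(s-t)$. Gronwall's inequality gives $\mathbb E_t\mathcal L_k^2\le\Lambda^2:=e^{\int d^2}$. Moreover,

$$H_k(t)=\mathbb E_t[F(\mathcal L_k-1)]+\mathbb E_t[\mathcal L_k\,\partial_{k,t}F]. \tag{A2}$$

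Put $\kappa=\sqrt{\phi_+}\Lambda d$. For a unit vector $a$ determined by time $t$, the martingale isometry and the Cauchy-Schwarz inequality give

$$\sum_ka_k\mathbb E_t[F(\mathcal L_k-1)]=\mathbb E_t\int_t^\infty\sum_{i,k}\lambda_iH_iD_{ik}a_k\mathcal L_k\,ds\le\int_t^\infty\kappa(s-t)\big(\mathbb E_t\|H(s)\|^2\big)^{1/2}ds. \tag{A3}$$

The last term of Eq. (A2) has norm at most $\Lambda(\mathbb E_t\|\partial_tF\|^2)^{1/2}$. By Minkowski's inequality,

$$\gamma\le\kappa\star\gamma+\Lambda(\mathbb E\|\partial_tF\|^2)^{1/2},\qquad(\kappa\star\gamma)(t):=\int_t^\infty\kappa(s-t)\gamma(s)\,ds. \tag{A4}$$

Condition (S) says $\int\kappa<1$, so Young's inequality proves (a). In a trial, first multiply Eq. (A4) by $e^{\rho t}$, with $\rho$ so large that $\int\kappa(t)e^{-\rho t}dt\le\frac12$.

For (b), the function $\bar\gamma(t)=\operatorname{ess\,sup}\|H(t)\|$ is bounded at fixed $N$. Equations (A2) and (A3) give $\bar\gamma\le\kappa\star\bar\gamma+\Lambda|g|$, so $\|\bar\gamma\|_2+\|\bar\gamma\|_\infty\le C$. Hence $\sum_k\int\lambda_k(e^{\theta H_k}-1-\theta H_k)dt\le Ce^{C|\theta|}$ almost surely, and the exponential martingale proves (b).

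For (c), the calculation (A3) with a single column bounds the change of $\mathbb EF$ by $(\kappa\star\gamma)(t)\le C\|\gamma\|_2$. Under (S), choose $\alpha<1/\tau$ with $\int\kappa(s)e^{\alpha s}ds<1$, and set $W(s)=e^{\alpha(t+L-s)_+}$. Since $\partial_sF=0$ for $s<t+L$, Eq. (A4) yields $\|W\gamma\|_2\le C\|\gamma\|_2$. Both $(\kappa\star\gamma)(t)$ and $\mathrm{sd}(\mathbb E_tF)$ are therefore at most $Ce^{-\alpha L}\mathrm{sd}F$.

For (d), the last term of Eq. (A2) is $g(t)\delta_{k0}$. Thus $|g|\le\gamma+\kappa\star\gamma$ and $\|g\|_2\le C\|\gamma\|_2$. ∎

At fixed $N$, a network with bounded Lipschitz $\phi$, constant drives, and exponentially decaying filters has a unique stationary law. The network started at $t_0\to-\infty$ converges to it in total variation on bounded windows [19]. All spike trains are dominated by Poisson processes of rate $\phi_+$, so Lemma 1 passes to this limit. It also extends to the statistics with exponentially decaying memory used below.

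We record three consequences, with a tilde denoting centering:

$$\|\mathrm{Cov}(G,Y)\|\le C\|g\|_2\,\mathrm{sd}Y,\qquad\mathbb E|a\cdot\tilde G|^4\le C\|g\|_*^4\|a\|^4, \tag{A5}$$

$$\mathrm{Var}\sum_ka_k\psi(V_k(t))\le C\|a\|^2\quad\text{for }\psi=\phi\text{ or }\phi'^2/\phi, \tag{A6}$$

$$\mathrm{Var}\Big(\frac1N\sum_ka_k\tilde G_k^2\Big)\le\frac{C\|g\|_*^4\|a\|_\infty^2}{N}. \tag{A7}$$

Equation (A6) follows from (a) and Eq. (A1). For Eq. (A7), apply (a) with $\partial_{k,t}F=N^{-1}a_k(2\tilde G_kg(t)+g(t)^2)$.

In the steady-state regime, let $P_b$ be the law in which the source is silent before time $b$ and the bulk is stationary until then.

**Lemma 2.** *Under (S), for $b<0$, the stationary law and $P_b$ differ by at most $Ce^{-\alpha|b|}$ in total variation on any window $[0,T]$. For a readout supported in $[-L,L]$ and a feature $f$, each of $\mathbb EG$, $\mathbb Ef$, and $\mathrm{Cov}(G,f)$ differs by at most $C_{g,f}e^{-\alpha|b|}$ when $b<-L-1$. The readout may include neuron $0$, and an extra deterministic drive may be applied after time $0$.*

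*Proof.* Work first with finite $t_0$. The density of $P_b$ with respect to $P_{b-1}$ is

$$Y=1\{n_0([b-1,b))=0\}\exp\int_{b-1}^b\lambda_0\,dt\le e^{\phi_+}.$$

Thus $\mathbb E_bF-\mathbb E_{b-1}F=\mathrm{Cov}_{b-1}(F,Y)$, which Lemma 1(c) bounds. Sum these differences down to $t_0$. Apply this to indicators, to $f$, and to $a\cdot G$ with $\|a\|=1$. Then apply it to $(a\cdot G-\mathbb E_b\,a\cdot G)f$, whose variance is bounded for all earlier $b$ by Eq. (A5) and the bound just obtained for the means. Finally let $t_0\to-\infty$. ∎

## APPENDIX B: INTEGRATION BY PARTS FOR RANDOM PROJECTIONS

The next lemma uses the two-replica method of Refs. [16,17].

**Lemma 3.** *Let $G\in\mathbb C^N$ and $\xi\in\mathbb R^{2N}$ be centered under a law $Q$. Suppose $\mathbb E_Q|a\cdot G|^2\le C\|a\|^2$ and $\mathbb E_Q(a\cdot\xi)^4\le C\|a\|^4$ for all $a$, and $\mathrm{Var}_Q(\|\xi\|^2/N)\to0$. Let $\zeta$ be an independent standard Gaussian vector, $X=\zeta\cdot\xi/\sqrt N$, and $\nu=\mathbb E_Q\|\xi\|^2/N$. Then, in probability over $\zeta$,*

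$$\mathbb E_Qe^{iX}=e^{-\nu/2}+o(1),\qquad\mathbb E_Q[Ge^{iX}]=ie^{-\nu/2}\,\mathbb E_Q[GX]+o(1).$$

*Proof.* Let primes denote an independent copy under $Q$ with the same $\zeta$. Put $r=e^{-\|\xi\|^2/2N}$ and $q=\xi\cdot\xi'/N$. Then

$$\mathbb E_\zeta e^{i(X-X')}=rr'e^q,\qquad rr'e^{|q|}\le1,\qquad\mathbb Eq^4\le C/N^2 .$$

Since $r-e^{-\nu/2}\to0$ in probability, the first claim follows by computing the mean and variance over $\zeta$.

For the second claim, write

$$e^{iX}=e^{-\nu/2}(1+iX)+(r-e^{-\nu/2})(1+iX)+U,\qquad U=e^{iX}-r(1+iX).$$

The middle term tends to zero in $L^2$, so its covariance with $G$ is $o(1)$. For the last term, $\mathbb E_\zeta[U\overline{U'}]=rr'(e^q-1-q)$ lies in $[0,q^2/2]$. Hence

$$\mathbb E_\zeta\|\mathbb E_Q[GU]\|^2\le\tfrac12\big(\mathbb E|G\cdot\overline{G'}|^2\big)^{1/2}(\mathbb Eq^4)^{1/2}\le C\sqrt N\cdot N^{-1}\to0.\qquad∎$$

## APPENDIX C: THE CAVITY IDENTITY

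Fix an interval $I=[b,t_2]$ and a readout supported before $t_2$. In this Appendix the source is silent before $b$. The law is thus that of a trial, with $b=0$, or $P_b$.

For a finite set $n\subset I$, let $Q_n$ be the law of the bulk when it receives exactly the spikes $n$ from the source. The law $Q=Q_\emptyset$ does not depend on $(w,c)$. From now on $\tilde G=G-\mathbb E_QG$. Define

$$u(t)=\sum_{k\ge1}w_k(h*n_k)(t),\qquad v[\theta]=\sum_{k\ge1}c_k\int\theta(t)\frac{\phi'}{\phi}(V_k(t))\,dM_k(t),$$

$$A_G(s)=\mathrm{Cov}_Q(G,v[h(\cdot-s)]),\qquad B_G(t)=\mathrm{Cov}_Q(G,u(t)), \tag{C1}$$

where $V_k$ and $M_k$ are those of $Q$. The vector $A_G$ is linear in $c$, and $B_G$ is linear in $w$. By Eq. (A5), their norms are at most $C\|c\|$ and $C\|w\|$. Under (S), if $|g|\le1$ is supported in $[p,p+1]$, then

$$\|A_G(s)\|\le C\|c\|e^{-\alpha|p-s|},\qquad\|B_G(t)\|\le C\|w\|e^{-\alpha|p-t|}. \tag{C2}$$

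To see this, split $u$ and $v$ into unit time intervals and use Lemma 1(c). The pieces of $v$ after $p+1$ are martingale increments and contribute nothing.

Let $\pi$ be the unit-rate Poisson law on $I$. The joint law of source and bulk is $\pi(dn)\,\ell(n|u)\,dQ_n$, where

$$\ell(n|u)=\prod_{t\in n}\phi(V_0(t))\;\exp\int_I[1-\phi(V_0(t))]\,dt,\qquad V_0=\mu_0+\eta*n+u .$$

In the cut network $Q_n$ is replaced by $Q$. Write $D\ell[\theta]$ for the derivative of $\ell$ in the direction $u\mapsto u+\epsilon\theta$, applied componentwise to vector-valued $\theta$.

**Lemma 4.** *For fixed finite sets $n,n'\subset I$ and $\ell=\ell(n|u)$,*

$$\mathbb E_{Q_{n'}}\ell=\mathbb E_Q\ell+o(1),$$

$$\mathbb E_{Q_{n'}}[\tilde G\ell]=\mathbb E_Q\ell\;\sum_{s\in n'}A_G(s)+\mathbb E_QD\ell[B_G]+o(1). \tag{C3}$$

*Proof.* Put $\theta=(h*n')1_I$ and write $v=v[\theta]=\sum_kc_kY_k$. Let $X=(u|_I,(u(t))_{t\in n},v)$, an element of $\mathcal H=L^2(I)\times\mathbb R^{|n|}\times\mathbb R$. On $\mathcal H$, the function $\ell$ is bounded and has a bounded continuous gradient. Let $\nu$ be the average of $\mathrm{Var}_Qv$ over $c$. Let $X^\circ$ be $X$ with $v$ replaced by an independent $Z\sim\mathcal N(0,\nu)$. We claim that

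$$\mathbb E_Q\Psi(X)=\mathbb E\Psi(X^\circ)+o(1), \tag{C4}$$

$$\mathbb E_Q[\tilde G\Psi(X)]=\mathrm{Cov}_Q\big(G,\langle\mathbb E_Q\nabla\Psi(X),X\rangle\big)+o(1). \tag{C5}$$

In Eq. (C4), $\Psi$ is bounded and continuous with values in a Hilbert space. In Eq. (C5), it is scalar and bounded with a bounded continuous gradient.

*Step 1: exponentials.* Write $w_k=\sigma_k\zeta_k/\sqrt N$ and $c_k=\sigma_k'\zeta_{N+k}/\sqrt N$. For fixed $e\in\mathcal H$, the centered variable $\langle e,X-\mathbb E_QX\rangle$ equals $\zeta\cdot\xi/\sqrt N$. Here $\xi_k$ is $\sigma_k$ times a centered readout of neuron $k$, with one function $g$ for all $k$, and $\xi_{N+k}$ is a fixed multiple of $\sigma_k'Y_k$.

The first $N$ coordinates satisfy the hypotheses of Lemma 3 by Eqs. (A5) and (A7). The $Y_k$ are orthogonal martingales with bounded jumps and bounded brackets $\langle Y_k\rangle=\int\theta^2(\phi'^2/\phi)(V_k)\,dt$. Burkholder's inequality gives their fourth-moment bound. The variables $Y_k^2-\langle Y_k\rangle$ are uncorrelated with bounded variance, and $N^{-1}\sum_k\sigma_k'^2\langle Y_k\rangle$ has variance $O(1/N)$ by Eq. (A6).

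Lemma 3 therefore applies. Since $\mathbb E_Q\|\xi\|^2$ is additive over the two blocks of coordinates, it proves Eqs. (C4) and (C5) for $\Psi=e^{i\langle e,\cdot\rangle}$.

*Step 2: general $\Psi$.* Averaged over the weights, the laws of $X$ and $X^\circ$ are tight. Indeed, their second moments are bounded. For finite-rank projections $\Pi$ increasing to the identity of $L^2(I)$, the mean of $\|(1-\Pi)u\|^2$ is at most

$$\sigma^2\max_k\mathbb E_Q\Big(\int\|(1-\Pi)h(\cdot-s)\|\,dn_k(s)\Big)^2,$$

which tends to zero uniformly in $N$ by Poisson domination.

On a compact set, $\Psi$ is a uniform limit of uniformly bounded trigonometric polynomials. For Eq. (C5) the same can be arranged simultaneously for the gradients: project to finite dimension, cut off, periodize, and take Fejér means. By Eq. (A5), both sides of Eq. (C5) are bounded by $C(\mathbb E_Q[|\Psi|^2+\|\nabla\Psi\|^2])^{1/2}$. Both claims thus follow by approximation.

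*Step 3: the transmitted spikes.* Let $\mathcal L=dQ_{n'}/dQ$ on the history up to $t_2$. Expanding Girsanov's formula in the $c_k$ gives

$$\ln\mathcal L=v-\tfrac12\sum_kc_k^2\langle Y_k\rangle+\tfrac12\sum_kc_k^2\int\theta^2(\ln\phi)''(V_k)\,dM_k+O\Big(\sum_k|c_k|^3(1+n_k(I))\Big).$$

The last two terms tend to zero in probability. By the independence of the $c_k$ and Step 1, so does $\sum_kc_k^2\langle Y_k\rangle-\nu$. Hence $\mathcal L-e^{v-\nu/2}\to0$ in probability. The relative changes of the intensities are bounded and have a bounded sum of squares, so Gronwall's inequality gives $\mathbb E_Q\mathcal L^4\le C_{n'}$.

Let $e_M(x)=e^x\rho(x/M)$, where $\rho$ is a smooth cutoff equal to one near zero. It follows that $\mathcal L-e^{-\nu/2}e_M(v)\to0$ in $L^2(Q)$, in probability, as $N\to\infty$ and then $M\to\infty$.

Apply Eq. (C5) to $\Psi=\ell\,e_M(v)$, and Eq. (C4) to $\Psi$ and $\nabla\Psi$. Both $e^{-\nu/2}\mathbb Ee_M(Z)$ and $e^{-\nu/2}\mathbb Ee_M'(Z)$ tend to one as $M\to\infty$, uniformly for bounded $\nu$. Since $\mathrm{Cov}_Q(G,v)=\sum_{s\in n'}A_G(s)$, the lemma follows. ∎

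We now integrate over $n$. Adding spikes one at a time, Lemma 1(c) gives $\|\mathbb E_{Q_{n'}}\tilde G\|\le C|n'|$. If $|n'|\le|n|+1$, every term of Eq. (C3) is therefore at most $C^{1+|n|}$, and dominated convergence under $\pi$ applies. For polynomially bounded $f$ put

$$\chi_f[\theta]=\int\pi(dn)f(n)\,\mathbb E_QD\ell[\theta]=\mathbb E_{\rm cut}\Big[f\int_I\theta\,\frac{\phi'}{\phi}(V_0)\,dM_0\Big],$$

so that $\chi_1=0$. Taking $n'=n$ and $n'=\emptyset$ gives $\mathbb Ef=\mathbb E_{\rm cut}f+o(1)$ and

$$\mathbb E[\tilde Gf]=\mathbb E\Big[f\int A_G\,dn_0\Big]+\chi_f[B_G]+o(1),\qquad\mathbb E_{\rm cut}[\tilde Gf]=\chi_f[B_G]+o(1). \tag{C6}$$

Taking $f=1$ and comparing $n'=n\cup\{s\}$ with $n'=n$ gives

$$R_G(s)=A_G(s)+o(1). \tag{C7}$$

## APPENDIX D: PROOF OF THEOREM 1

*Parts (a) and (b).* Both $R_G$ and $A_G$ are bounded. By Eq. (C7) and dominated convergence, they may be exchanged in integrals against $dn_0$. Equation (C6), applied to $f$ and to $1$, then proves (a). For (b), repeat the derivation with $f=1$, $n'=n\cup\{s\}$, and $\mu_0$ replaced by $\mu_0+\eta(\cdot-s)$. Then subtract the unperturbed identity.

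*Part (c).* Suppose $\mathbb Ee^{\theta Y}\le\exp(Ce^{C\theta})$ for all $\theta>0$, and a second law has density at most $C^m$ with respect to the first. Jensen's inequality, with $\theta=(\ln m)/(2C)$, bounds the mean of $Y$ under the second law by

$$\theta^{-1}(m\ln C+Ce^{C\theta})\le C'm/\ln m. \tag{D1}$$

By (H1), the probability of $E_m$ given the history up to $s-\delta$ lies between $e^{-\phi_+\delta}(\phi_-\delta)^m/m!$ and $(\phi_+\delta)^m/m!$. Conditioning on $E_m$ therefore multiplies the law of that history by at most $C^m$. In the cut network the same bounds hold given the entire bulk. Lemma 1(b) and Eq. (D1), applied to each $a\cdot\tilde G$, yield

$$\|\mathbb E_{\rm cut}[\tilde G\mid E_m]\|\le C\|g\|_*\,m/\ln m. \tag{D2}$$

Next let $\psi(t)$ be a vector-valued function with $\sup\|\psi\|+\int\|\psi\|\le C_0$. Then

$$\Big\|\frac{\mathrm{Cov}(\int\psi\,dn_0,1_{E_m})}{m\Pr(E_m)}-\psi(s)\Big\|\le\sup_{s-\delta<t\le s}\|\psi(t)-\psi(s)\|+\frac{CC_0}{\ln m}. \tag{D3}$$

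Indeed, the $m$ spikes of the burst account for $\psi(s)$ and the first error term. The spikes after $s$ and the unconditional mean each contribute at most $\phi_+C_0/m$. For the spikes before the burst, apply Eq. (D1) to $Y=C_0^{-1}\int_{t\le s-\delta}\|\psi\|\,dn_0$, which satisfies its hypothesis by Poisson domination.

Take $\psi=A_G$. Then $C_0\le C\|g\|_*$, and by Eq. (A5) the supremum in Eq. (D3) is at most $C\|g\|_*\vartheta(\delta)$. At fixed $m$ and $\delta$, $\Pr(E_m)$ is bounded below and equals $\Pr_{\rm cut}(E_m)+o(1)$. Equations (C6), (D2), and (D3) give

$$\Big\|\frac{\mathrm{Cov}(G,1_{E_m})}{m\Pr(E_m)}-A_G(s)\Big\|\le C\|g\|_*\Big(\vartheta(\delta)+\frac1{\ln m}\Big)+o(1). \tag{D4}$$

With Eq. (C7), this proves (c).

Under (S), Lemma 1 and Eq. (C2) make the constant in Eq. (D4) independent of $b$ and of the support of $g$. By Lemma 2, Eq. (D4) then holds in the steady state. By Eqs. (A5) and (C2), it extends there to every $g$ with $\|g\|_*<\infty$.

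*Part (d).* Write $G_i=\int g\,dM_i+\int g\,\phi(V_i)\,dt$ in Eq. (C1). The first term contributes $c_i\int g(t)h(t-s)\,\mathbb E_Q\phi'(V_i(t))\,dt=:\bar g_ic_i$. In the second, $v$ may be stopped at $s+\epsilon$. By Eq. (A6), its contribution has norm at most $C\epsilon(\int_0^\epsilon h^2)^{1/2}/|\int_0^\epsilon h|=O(\sqrt\epsilon)$. ∎

## APPENDIX E: PROOF OF THEOREM 2

By Lemma 1(c) and Eq. (C2), the spectra, $R(\omega)$, and the vectors

$$A(\omega)=\lim_{L\to\infty}A_{G^L}(0),\qquad B(\omega)=\lim_{L\to\infty}B_{G^L}(0)$$

all converge exponentially fast in $L$, uniformly in $N$. They extend to bounded analytic functions on a fixed strip around the real axis. Lemma 1(d), applied to $g=e^{-i\omega t}1_{[0,L]}$, gives $S_{00}\ge1/C$ on the real axis.

*Part (a).* Fix $b<-1$ and apply Eq. (C6) under $P_b$ on $I=[b,L]$:

$$\mathrm{Cov}_b(G^L,f)=\mathrm{Cov}_b\Big(\int_b^LA_{G^L}\,dn_0,f\Big)+\chi_f[B_{G^L}]+o(1).$$

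Since $Q$ is stationary, Eq. (C2) shows that, for $|t|\le L$, the vectors $A_{G^L}(t)$ and $B_{G^L}(t)$ lie within $Ce^{-\alpha(L-|t|)}$ of $e^{-i\omega t}A$ and $e^{-i\omega t}B$. By Lemma 1(c), this replacement changes the first term by at most $CLe^{-\alpha L}$. The functional $\chi_f$ involves only times in $[b,0]$, so the second term changes by at most $C_be^{-\alpha L}$. Letting $L\to\infty$ after $N\to\infty$, we find

$$(S^b_{if})_{i\ge1}=A\,S^b_{0f}+\chi_f[e^{-i\omega\cdot}]\,B+o(1),$$

where $S^b$ is defined as $S$ but under $P_b$.

The scalar $\chi_f[e^{-i\omega\cdot}]$ is bounded uniformly in $b$: split its stochastic integral into unit intervals and apply Lemma 1(c) to the cut network. Lemma 2 and the exponential tails give $S^b\to S$ as $b\to-\infty$, uniformly in $N$. In the same way, Eq. (C7) gives $R(\omega)=A(\omega)+o(1)$. Letting $b\to-\infty$ sufficiently slowly with $N$ proves Eq. (5).

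By Eq. (C2), which holds for all $c$ and $w$,

$$A=\mathsf Ac,\qquad B=\mathsf Bw, \tag{E1}$$

with deterministic matrices of bounded operator norm. By (H2), the mean of $|B^\dagger A|^2$ is $O(1/N)$. Hence $B^\dagger R=o(1)$.

*Part (b).* Apply Eq. (5) to $f$ and to the linear feature, whose coefficient we call $\beta_0$. This gives

$$y=A+\frac{\beta_0}{S_{00}}B+o(1),\qquad z=\Big(\beta_f-\frac{\beta_0S_{0f}}{S_{00}}\Big)B+o(1). \tag{E2}$$

Both $\|B\|$ and the scalar in parentheses are bounded above. When $\|z\|\ge z_*$, both are therefore bounded away from zero, with probability tending to one. The projections orthogonal to $z$ and to $B$ then differ by $o(1)$. The latter maps $y$ to $A+o(1)=R+o(1)$.

*Part (c).* Let $\varphi$ be a smooth function of frequency with compact support, and let $f=1_{E_m}$. Apply Eq. (D4) to $g(t)=\int\varphi\,e^{-i\omega t}d\omega$, and Eq. (D3) to $\psi(t)=\int\varphi\,y\,e^{-i\omega t}d\omega$. The derivatives of $y$ are bounded, so $\psi$ is Lipschitz and $O(t^{-2})$, uniformly in $N$. Subtracting the two estimates gives

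$$\Big\|\frac{\int\varphi\,z\,d\omega}{m\Pr(E_m)}-\int\varphi\,(A-y)\,d\omega\Big\|\le C_\varphi\Big(\delta+\vartheta(\delta)+\frac1{\ln m}\Big)+o(1). \tag{E3}$$

The functions $y$, $A$, and $R$ are uniformly Lipschitz, so $R-A=o(1)$ uniformly on $[-\Omega,\Omega]$. For the same reason there is a finite family of smooth probability densities $\varphi$, supported in $[-\Omega-1,\Omega+1]$, with the following property. If the first alternative fails, then $\|\int\varphi\,(A-y)\,d\omega\|\ge\epsilon/2$ for one of them, except on an event of vanishing probability.

Choose $\delta$ and $m$ so that the explicit term in Eq. (E3) is below $\epsilon/4$ for the whole family. Failure of the first alternative then implies $\|z(\omega_0)\|\ge z_1$ at some $|\omega_0|\le\Omega+1$, with $z_1>0$ independent of $N$.

Let $e=z(\omega_0)/\|z(\omega_0)\|$. The function $S_{00}(\omega)\,e^\dagger z(\omega)$ is analytic and uniformly bounded on the strip, and its modulus at $\omega_0$ is at least $z_1/C$. By Montel's theorem, the functions with these properties form a compact family that excludes zero. Each has finitely many zeros in $[-\Omega,\Omega]$. By compactness, the measure of the part of $[-\Omega,\Omega]$ on which the modulus is below $r$ tends to zero with $r$, uniformly over the family. Since $S_{00}\le C$, the second alternative follows. ∎

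## APPENDIX F: PROOF OF THEOREM 3

*The estimator.* Let $L=\lceil(T/N)^{1/4}\rceil$, and let $f_t$ be the feature evaluated on $(t-1,t]$. For each complete block $p\ge1$ put

$$X_i^p=\int_{pL}^{(p+1)L}e^{-i\omega(t-pL)}dn_i(t),\qquad Y^p=\int_{pL}^{(p+1)L}e^{i\omega(t-pL)}f_t\,dt .$$

We take $\hat S_{if}$ to be the sample covariance of $X_i^p$ and $Y^p$, divided by $L$. For $\hat S_{i0}$, replace $Y^p$ by $\overline{X_0^p}$. Set $\hat R=0$ if a denominator vanishes.

*Part (a).* By the exponential tails, the vector $L^{-1}\mathrm{Cov}(X^p,Y^p)$ is within $C/L$ of the spectrum in Euclidean norm. Each product of centered block variables has variance at most $CL^4$, and correlations between blocks decay geometrically by Lemma 1(c). The sampling error of each entry is therefore $O_P(\sqrt{L^3/T})=o_P(N^{-1/2})$. Using sample means for the centering adds only $O_P(L^2/T)$.

For any vector $x$ independent of $O$, the mean over $O$ of $N\|x_O\|^2$ is $K\|x\|^2$. Thus Eq. (E2) holds for $\hat y$ and $\hat z$, restricted to $O$, with errors $o_P(N^{-1/2})$.

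On the event $\|z\|\ge z_*$ we may assume $\|B\|\ge c_*$ for a constant $c_*>0$. By Eq. (E1), each $B_i$ is Gaussian with variance $O(1/N)$, so $N\sum_i|B_i|^4$ has bounded mean. Chebyshev's inequality for sampling without replacement gives $(N/K)\|B_O\|^2\ge c_*^2/2$, except with probability $C/K$. Outside this exception, with $e=B_O/\|B_O\|$,

$$\hat R-R_O=-e\,(e^\dagger A_O)+o_P(N^{-1/2}).$$

The vector $e$ depends only on $w$ and $O$, while $A=\mathsf Ac$. Hence the mean of $|e^\dagger A_O|^2$ is at most $C/N$. Markov's inequality proves Eq. (7).

*Part (b).* Under $P_b$, reversing $c_i$ changes only the intensity of neuron $i$ as a function of the history, and by at most $C|c_i||h*n_0|$. The relative entropy of the two laws up to time $T$ is therefore at most $Cc_i^2(T+|b|)$, which is $o(1)$ for fixed $b$. Apply Pinsker's inequality and Lemma 2, and then let $b\to-\infty$. ∎

---

[1] B. A. W. Brinkman, F. Rieke, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **14**, e1006490 (2018).

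[2] A. Das and I. R. Fiete, Nat. Neurosci. **23**, 1286 (2020).

[3] M. E. Lepperød, T. Stöber, T. Hafting, M. Fyhn, and K. P. Kording, PLoS Comput. Biol. **19**, e1011574 (2023).

[4] T. Liang and B. A. W. Brinkman, Phys. Rev. E **109**, 044404 (2024).

[5] D. Q. Nykamp, Math. Biosci. **205**, 204 (2007).

[6] D. Q. Nykamp, SIAM J. Appl. Math. **68**, 354 (2007).

[7] D. G. Clark, arXiv:2604.23489.

[8] A. J. Wakhloo and S. Mizera, arXiv:2611.21592.

[9] S. Jin and B. Huang, in *International Conference on Learning Representations* (2026).

[10] B. Lindner, Phys. Rev. Lett. **129**, 198101 (2022).

[11] P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen, Int. J. Approx. Reason. **49**, 362 (2008).

[12] A. Lewbel, J. Bus. Econ. Stat. **30**, 67 (2012).

[13] N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke, Ann. Stat. **49**, 1755 (2021).

[14] D. Janzing and B. Schölkopf, arXiv:1704.01430.

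[15] J. Wang, Q. Zhao, T. Hastie, and A. B. Owen, Ann. Stat. **45**, 1863 (2017).

[16] P. Diaconis and D. Freedman, Ann. Stat. **12**, 793 (1984).

[17] P. Hall and K.-C. Li, Ann. Stat. **21**, 867 (1993).

[18] J. Jacod, Z. Wahrscheinlichkeitstheorie verw. Geb. **31**, 235 (1975).

[19] P. Brémaud and L. Massoulié, Ann. Probab. **24**, 1563 (1996).
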